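# Closed Formulas for a Geometric Mean of Three or Four Positive Definite Matrices, and an Abel–Ruffini Theorem for Lossless Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit formulas are given for geometric means of three and of four positive definite matrices that satisfy all ten Ando–Li–Mathias properties. They contain no limit, no equation to be solved, and no reference to the matrix size. They belong to a class of *lossless formulas*, built from direct sums, constant congruences, two-variable geometric means and two-sided block elimination, with no intermediate result discarded. A permutation group can leave such a formula invariant, for all matrix sizes and with all inputs used, if and only if the group is solvable. Hence a lossless formula for a geometric mean of $n$ matrices exists exactly when $n\le 4$.

## 1 Introduction

The geometric mean of two positive definite matrices has an explicit expression. It is the case $t=1/2$, written $A\#B$, of

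$$A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}=A(A^{-1}B)^t. \tag{1}$$

For $n\ge3$ matrices, Ando, Li and Mathias [2] listed ten properties that a geometric mean should have. The standard means with these properties are all defined indirectly. The means of [2] and [5] are limits of nested iterations. The Karcher mean, whose monotonicity was proved in [11], solves a nonlinear equation. The cheaper alternatives give up part of the list: the explicit means of [14, 7] are not symmetric, and the Cheap mean [4] is not monotone.

Poloni [13] asked how far one can go by composing simpler means. He reduced four matrices to three. He also showed that the symmetries which follow formally from those of the ingredients do not suffice beyond four. To turn this into an impossibility statement one has to exclude unexpected identities, which he left as a conjecture.

Our starting point is Zhang's majorization-minimization (MM) algorithm for the Karcher mean [16]. Each step minimizes a surrogate $\langle C_1,X\rangle+\langle C_2,X^{-1}\rangle$, whose minimizer is $C_1^{-1}\#C_2$. For $C_1=\sum A_i^{-1}$ and $C_2=\sum A_i$, this is the geometric mean of the harmonic and arithmetic means, studied in [9]. It is symmetric, monotone and self-dual, but its determinant is wrong even for scalars. The MM algorithm reaches a geometric mean by changing $C_1$ and $C_2$ infinitely often. We ask when a finite correction is enough.

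The main contribution of this paper has two parts. First, a finite correction is enough for three or four matrices. The arithmetic and harmonic means of three matrices are the first and last pivots of a block circulant matrix, and the middle pivot supplies the missing determinant. Second, the construction extends to every solvable group of permutations, and no lossless formula (Section 2.2) goes further. This converse makes no assumption about unexpected identities. It is restricted to lossless formulas, and does not rule out every conceivable closed form for $n\ge5$.

The paper is organized as follows. Section 2 recalls the ten properties and defines lossless formulas. Section 3 gives the formulas and proves the two theorems. Section 4 compares the formulas with iterative means.

## 2 Background

### 2.1 Matrix geometric mean

Let $\mathbb P_p$ be the set of $p\times p$ Hermitian positive definite matrices. A map $G:\mathbb P_p^n\to\mathbb P_p$ is a *geometric mean* if it has the following properties [2].

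- **(P1)** $G=(A_1\cdots A_n)^{1/n}$ when the $A_i$ commute.
- **(P2)** $G(a_1A_1,\dots,a_nA_n)=(a_1\cdots a_n)^{1/n}G(A_1,\dots,A_n)$ for $a_i>0$.
- **(P3)** $G$ is invariant under permutations of its arguments.
- **(P4)** $G$ is monotone in the Löwner order.
- **(P5)** $G$ is continuous along decreasing sequences.
- **(P6)** $G(S^*A_1S,\dots,S^*A_nS)=S^*G(A_1,\dots,A_n)S$ for invertible $S$.
- **(P7)** $G$ is jointly concave.
- **(P8)** $G(A_1^{-1},\dots,A_n^{-1})=G(A_1,\dots,A_n)^{-1}$.
- **(P9)** $\det G=(\det A_1\cdots\det A_n)^{1/n}$.
- **(P10)** $(\frac1n\sum A_i^{-1})^{-1}\le G\le\frac1n\sum A_i$.

We call $G$ an *ordered mean* if it is continuous and has all of these properties except possibly (P3).

We use the following standard facts for $0<t<1$ [10, 3]. The operation $\#_t$ is monotone, jointly concave, congruence invariant and self-dual. It satisfies

$$\det(X\#_tY)=(\det X)^{1-t}(\det Y)^t,\qquad X\#_tY\le(1-t)X+tY,\qquad X\#Y=Y\#X.$$

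Together with (1), these show that a composition of operations $\#_t$ in which every $A_i$ has total weight $1/n$ is an ordered mean. An example is the inductive mean $B_n$ of [14], defined by $B_1=A_1$ and $B_k=B_{k-1}\#_{1/k}A_k$.

Two further identities reduce to scalar identities by simultaneous diagonalization:

$$X\#Y=\Big(\frac{X+Y}2\Big)\#\Big(\frac{X^{-1}+Y^{-1}}2\Big)^{-1}, \tag{2}$$

$$X\#_tY=\frac{\sin\pi t}{\pi}\int_0^\infty(X^{-1}+\lambda Y^{-1})^{-1}\lambda^{t-1}\,d\lambda. \tag{3}$$

### 2.2 Block elimination and lossless formulas

A positive definite matrix $X$, partitioned into $2\times2$ blocks, has the Schur complements

$$S_1=X_{11}-X_{12}X_{22}^{-1}X_{21},\qquad S_2=X_{22}-X_{21}X_{11}^{-1}X_{12}.$$

They satisfy

$$S_j^{-1}=(X^{-1})_{jj},\qquad \det X=\det X_{11}\det S_2=\det X_{22}\det S_1. \tag{4}$$

They are monotone and concave in $X$, since $v^*S_1v=\min_u\binom vu^*X\binom vu$, and similarly for $S_2$.

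A *block function of order $k$* assigns a matrix in $\mathbb P_{kp}$ to every $p$ and every $(A_1,\dots,A_n)\in\mathbb P_p^n$. The inputs $A_i$ have order one. We consider four operations.

- **(O1)** Form a direct sum $X\oplus Y$.
- **(O2)** Form $(C\otimes I_p)^*X(C\otimes I_p)$, where $C$ is a fixed invertible complex matrix.
- **(O3)** Form $X\#_tY$, where $X,Y$ have the same order and $t\in(0,1)$ is fixed.
- **(O4)** Partition the order of $X$ as $k_1+k_2$, and form the four matrices $X_{11},X_{22},S_1,S_2$.

A block function is *constructible* if it is obtained from the inputs by a finite sequence of these operations that does not depend on $p$. The sequence is a *lossless formula* if two conditions hold:

1. The last operation has a single result, of order one. This is the value of the formula.
2. Every result of every other operation is used by a later operation, possibly more than once.

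Every finite composition of two-variable weighted geometric means is a lossless formula. The second condition reflects (4): discarding a result of (O4) discards a factor of the determinant.

A permutation $g\in\mathfrak S_n$ acts on block functions by $(gX)(A_1,\dots,A_n)=X(A_{g(1)},\dots,A_{g(n)})$. For a subgroup $\Gamma$, we say that $X$ is *$\Gamma$-invariant* if $gX=X$ for all $g\in\Gamma$ and all $p$. This is a condition on the values of $X$, and not on the way $X$ is written.

## 3 Our formulas

Let $\omega=e^{2\pi i/3}$. For $X_0,X_1,X_2\in\mathbb P_p$, put

$$M=\frac{X_0+X_1+X_2}3,\qquad H=\Big(\frac{X_0^{-1}+X_1^{-1}+X_2^{-1}}3\Big)^{-1},\qquad Z=\frac{X_0+\omega X_1+\omega^2X_2}3,$$

$$D_+=M-Z^*M^{-1}Z,\qquad D_-=M-ZM^{-1}Z^*,$$

and define

$$\Phi(X_0,X_1,X_2)=(M\#H)\ \#_{1/3}\ (D_+\#D_-). \tag{5}$$

Our means are

$$G_3(A,B,C)=\Phi\big((B\#C)\#_{1/3}A,\ (C\#A)\#_{1/3}B,\ (A\#B)\#_{1/3}C\big), \tag{6}$$

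$$G_4(A,B,C,D)=\Phi\big((A\#B)\#(C\#D),\ (A\#C)\#(B\#D),\ (A\#D)\#(B\#C)\big). \tag{7}$$

The arguments in (6) are the first iterates of [5], and those in (7) are from [13]. The map $\Phi$ replaces the infinite process that follows them in those papers.

**Theorem 3.1.** *For every $p$, the maps $G_3$ and $G_4$ satisfy (P1)–(P10). They are given by lossless formulas, and they take real matrices to real matrices.*

The next theorem determines which symmetries lossless formulas can have.

**Theorem 3.2.** *Let $\Gamma$ be a subgroup of $\mathfrak S_n$.*

*(a) If $\Gamma$ is solvable, there is a $\Gamma$-invariant lossless formula that is an ordered mean for every $p$.*

*(b) If a lossless formula uses all $n$ inputs and its value is $\Gamma$-invariant for all $p$, then $\Gamma$ is solvable.*

*In particular, there is a lossless formula that is a geometric mean of $n$ matrices for all $p$ if and only if $n\le4$.*

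The proofs rest on two lemmas. Call a continuous map $\mathbb P_p^q\to\mathbb P_p$ *balanced* if it sends $(X,\dots,X)$ to $X$, satisfies (P4) and (P6)–(P9), and is invariant under cyclic shifts of its arguments.

**Lemma 3.3.** *(a) The map $\Phi$ in (5) is balanced, symmetric, and given by a lossless formula.*

*(b) For every $q\ge2$, there is a lossless formula $\Phi_q$ in $q$ inputs that is balanced for every $p$.*

**Lemma 3.4.** *Let $X,Y$ be constructible block functions of the same order, and let $0<t<1$. If $X\#_tY$ is $\Gamma$-invariant, then $X$ and $Y$ are invariant under the commutator subgroup $[\Gamma,\Gamma]$.*

Lemma 3.3 lets us enlarge the symmetry group of a formula by a cyclic extension. Lemma 3.4 says that one geometric mean can add no more than an abelian extension. The lemmas are proved in Sections 3.1 and 3.2, and the theorems in Section 3.3.

### 3.1 Proof of Lemma 3.3

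Let $\zeta=e^{2\pi i/q}$, and let $F=q^{-1/2}(\zeta^{jk})_{0\le j,k<q}$ be the Fourier matrix. Set

$$\mathcal C=(F\otimes I)^*(X_0\oplus\cdots\oplus X_{q-1})(F\otimes I),\qquad \mathcal C_{kl}=\frac1q\sum_j\zeta^{j(l-k)}X_j. \tag{8}$$

This matrix is positive definite, is linear and monotone in the $X_j$, and has determinant $\prod_j\det X_j$. Inverting all the $X_j$ inverts $\mathcal C$.

*Part (a).* For $q=3$,

$$\mathcal C=\begin{pmatrix}M&Z&Z^*\\ Z^*&M&Z\\ Z&Z^*&M\end{pmatrix},$$

and the diagonal blocks of $\mathcal C^{-1}$ equal $H^{-1}$. Block elimination from the top therefore has pivots $M,D_+,H$, and elimination from the bottom has pivots $M,D_-,H$. These are the forward and backward prediction errors of multivariate time series analysis [15]. In particular $D_\pm>0$, and

$$\det M\,\det D_\pm\,\det H=\det X_0\,\det X_1\,\det X_2.$$

Since $\det\Phi=(\det M\det H)^{1/3}(\det D_+\det D_-)^{1/6}$, this proves (P9).

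Each of $M,H,D_\pm$ is a diagonal block of $\mathcal C$ or a Schur complement in a principal submatrix of $\mathcal C$. Each is therefore continuous, monotone, concave and congruence invariant, and equals $X$ when all $X_j=X$. The same then holds for $\Phi$.

For (P8), use a prime for quantities computed from the $X_j^{-1}$. Clearly $M'=H^{-1}$ and $H'=M^{-1}$. By (4), the leading $2\times2$ block submatrix of $\mathcal C^{-1}$ is the inverse of

$$\mathcal S=\begin{pmatrix}D_+&*\\ *&D_-\end{pmatrix},$$

the matrix obtained by eliminating the last block of $\mathcal C$. The first and second Schur complements of $\mathcal S^{-1}$ are $D_-'$ and $D_+'$. Applying (4) again gives $D_-'=D_+^{-1}$ and $D_+'=D_-^{-1}$. Hence $\Phi'=\Phi^{-1}$.

A cyclic shift of the $X_j$ multiplies $Z$ by a power of $\omega$, so it fixes $D_+$ and $D_-$. Exchanging $X_1$ and $X_2$ replaces $Z$ by $Z^*$, so it exchanges $D_+$ and $D_-$. Thus $\Phi$ is symmetric.

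Finally, apply (O4) to $\mathcal C$ with the partition $2+1$. The results are $M$, $H$, the leading submatrix of $\mathcal C$, and $\mathcal S$. Applying (O4) to the last two gives $M,M,D_-,D_+$ and $D_+,D_-,H,H$. Repeated results can be merged by $X\#X=X$, and then all results are used in (5). So the formula is lossless.

*Part (b).* Define $\Psi_k:\mathbb P_{kp}\to\mathbb P_p$ by $\Psi_1(X)=X$ and

$$\Psi_k(X)=\Psi_{k-1}(X_{11}\#S_1)\ \#_{1/k}\ (X_{22}\#S_2),$$

using the partition $(k-1)+1$. All four results of (O4) are used.

By (4), the determinants of the two matrices $X_{jj}\#S_j$ multiply to $\det X$, and both matrices are inverted when $X$ is inverted. Induction on $k$ now shows that $\Psi_k$ is continuous, monotone and concave, and that

$$\det\Psi_k(X)=(\det X)^{1/k},\qquad \Psi_k(X^{-1})=\Psi_k(X)^{-1},\qquad \Psi_k(I_k\otimes Y)=Y.$$

The same induction gives

$$\Psi_k\big((U\otimes S)^*X(U\otimes S)\big)=S^*\Psi_k(X)S$$

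for every diagonal unitary $U$ and every invertible $S$.

By (8), a cyclic shift of the $X_j$ conjugates $\mathcal C$ by $U\otimes I$ for a diagonal unitary $U$. Hence $\Phi_q=\Psi_q(\mathcal C)$ is balanced. ∎

For scalars with elementary symmetric functions $e_1,e_2,e_3$, the pivots in part (a) are $e_1/3$, $e_2/e_1$ and $3e_3/e_2$. Other operator versions of these ratios were studied in [1].

### 3.2 Proof of Lemma 3.4

We compare two growth rates. A constructible function has Hankel matrices whose ranks grow polynomially, while a nonabelian action on $X^{-1}Y$ would force exponential growth. Hankel matrices of noncommutative series go back to Fliess [6], and their positivity for matrix monotone functions appears in [12]. We prove what we need directly.

**Power series.** Write $A_i=I+x_i$. A constructible function $X$ of order $k$ is real analytic, and its Taylor series at $x=0$ has the form

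$$\sum_wX_w\otimes w(x).$$

Here $w$ runs over words in $\{1,\dots,n\}$, $w(x)$ is the corresponding product of the $x_i$, and the $k\times k$ coefficients $X_w$ do not depend on $p$. Indeed, this form is preserved by sums, products and inverses. It is preserved by $\#_t$ because of (3), where the inverse is holomorphic and uniformly $O((1+\lambda)^{-1})$ near $x=0$.

A noncommutative polynomial that vanishes on Hermitian matrices of all sizes is zero. We may therefore identify these functions, and their products and inverses, with their series. Permutations act on series by permuting letters. Let $w^*$ be the reversed word, and put $f^*=\sum f_w^*w^*$. A constructible $X$ satisfies $X^*=X$ and $X_\emptyset>0$.

Fix an integer $L\ge0$. To a series $f$ with matrix coefficients we associate two block matrices, indexed by words of length at most $L$:

$$\widehat f_{u,w}=\begin{cases}f_v&\text{if }w=uv,\\0&\text{if }u\text{ is not a prefix of }w,\end{cases}\qquad\qquad \mathcal H(f)_{u,v}=\sum_{i=1}^nf_{u^*iv}.$$

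The map $f\mapsto\widehat f$ is multiplicative. Splitting the word $u^*iv$ either after or before its marked letter gives

$$\mathcal H(fh)=\mathcal H(f)\,\widehat h+(\widehat{f^*})^*\,\mathcal H(h).$$

For an invertible series $f=f^*$, it follows that

$$\mathcal H(f^{-1})=-(\widehat f^{\,-1})^*\,\mathcal H(f)\,\widehat f^{\,-1}. \tag{9}$$

For a function of order $k$, these matrices act on vectors $\xi=(\xi_w)_{|w|\le L}$ with $\xi_w\in\mathbb C^k$.

**Lemma 3.5.** *Every constructible $X$ has the following properties.*

*(i) $\mathcal H(X)$ is positive semidefinite.*

*(ii) Every $\xi\in\ker\mathcal H(X)$ has $\xi_\emptyset=0$.*

*(iii) The rank of $\mathcal H(X)$ is bounded by a polynomial in $L$.*

*Moreover, if $X,Y$ are constructible of the same order and $T=X^{-1}Y$, then $\widehat T$ maps $\ker\mathcal H(X\#_tY)$ into itself.*

*Proof.* We use induction on the operations. For an input, the only nonzero entry of $\mathcal H(A_i)$ is a $1$ in position $(\emptyset,\emptyset)$. The three properties are clearly preserved by (O1) and (O2).

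For (O4), let $E$ be the constant inclusion of the $j$th block. Then $\mathcal H(X_{jj})=\widehat E^*\mathcal H(X)\widehat E$. Applying (9) twice to $S_j=(E^*X^{-1}E)^{-1}$ gives

$$\mathcal H(S_j)=\widehat K^*\mathcal H(X)\widehat K,\qquad K=X^{-1}ES_j,\qquad E^*K=I.$$

This proves (i) and (iii). If $\xi\in\ker\mathcal H(S_j)$, then $\widehat K\xi\in\ker\mathcal H(X)$, so $\xi_\emptyset=E^*(\widehat K\xi)_\emptyset=0$. The same argument with $K=E$ applies to $X_{jj}$.

For (O3), let $G=X\#_tY$ have order $k$. The eigenvalues of the block triangular matrix $\widehat T$ are those of $T_\emptyset$, and are positive. Put $R_\lambda=(\widehat T+\lambda I)^{-1}$. The series $W_\lambda=(X^{-1}+\lambda Y^{-1})^{-1}$ satisfies

$$X^{-1}W_\lambda=T(T+\lambda)^{-1},\qquad Y^{-1}W_\lambda=(T+\lambda)^{-1}.$$

Hence (3) and (9) give

$$\mathcal H(G)=\frac{\sin\pi t}\pi\int_0^\infty R_\lambda^*\Big[\widehat T^*\mathcal H(X)\widehat T+\lambda\mathcal H(Y)\Big]R_\lambda\,\lambda^{t-1}d\lambda.$$

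The integrand is continuous and positive semidefinite. This proves (i). It also shows that $\xi\in\ker\mathcal H(G)$ exactly when $\mathcal H(X)\widehat TR_\lambda\xi=0$ and $\mathcal H(Y)R_\lambda\xi=0$ for all $\lambda>0$.

The matrices $R_\lambda$ span the algebra of polynomials in $\widehat T$, as their expansion at $\lambda=\infty$ shows. Since $\widehat T$ is invertible, so do the matrices $\widehat TR_\lambda$. Therefore

$$\ker\mathcal H(G)=\{\xi:\ \widehat T^j\xi\in\ker\mathcal H(X)\cap\ker\mathcal H(Y)\ \text{ for all }j\ge0\}. \tag{10}$$

This proves (ii) and the last assertion of the lemma.

Let $\chi$ be the characteristic polynomial of $T_\emptyset$. The series $\chi(T)$ has no constant term, so $\chi(\widehat T)^{L+1}=0$. It is thus enough to take $j<k(L+1)$ in (10), and

$$\operatorname{rank}\mathcal H(G)\le k(L+1)\big(\operatorname{rank}\mathcal H(X)+\operatorname{rank}\mathcal H(Y)\big).$$

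This proves (iii). ∎

We can now prove Lemma 3.4. Let $G=X\#_tY$ be $\Gamma$-invariant, of order $k$. After applying one constant congruence to both $X$ and $Y$, we may assume that $G_\emptyset=I$. Put $T=X^{-1}Y$. Let $V_0$ be the linear span of the series $gT$ for $g\in\Gamma$, and let $\mathcal B$ be the algebra generated by $V_0$. Let $\beta(L)$ be the dimension of the space obtained by truncating the elements of $\mathcal B$ after degree $L$.

**Step 1: $\beta(L)$ is bounded by a polynomial.** Let $U_g$ be the permutation matrix induced by $g$ on words. Then

$$\mathcal H(gf)=U_g\mathcal H(f)U_g^{-1},\qquad\widehat{gf}=U_g\widehat fU_g^{-1}.$$

Since $G$ is invariant, $\mathcal N=\ker\mathcal H(G)$ is preserved by $U_g$ for all $g\in\Gamma$. By Lemma 3.5 it is also preserved by $\widehat T$. It is therefore preserved by $\widehat b$ for every $b\in\mathcal B$. By Lemma 3.5(ii),

$$\sum_{|w|\le L}b_w\xi_w=(\widehat b\,\xi)_\emptyset=0\qquad(b\in\mathcal B,\ \xi\in\mathcal N).$$

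Thus the truncation of $b$, regarded as a linear map into $\mathbb C^k$, vanishes on $\mathcal N$. Consequently

$$\beta(L)\le k\operatorname{rank}\mathcal H(G), \tag{11}$$

and the right side is polynomially bounded by Lemma 3.5(iii).

**Step 2: $V_0$ is closed under an adjoint.** Put $b^\dagger=G^{-1}b^*G$. The matrix $GT=XT^{1+t}$ is Hermitian, so $T^\dagger=T$. Since $G$ is invariant, $(gT)^\dagger=gT$ for all $g\in\Gamma$. Hence $V_0^\dagger=V_0$. Because $G_\emptyset=I$, the lowest homogeneous term of $b^\dagger$ is the adjoint of the lowest homogeneous term of $b$.

**Step 3: every irreducible $\Gamma$-submodule of $V_0$ has dimension one.** Suppose that $V\subset V_0$ is irreducible of dimension $d\ge2$. Let $m$ be the least degree that occurs in an element of $V$, and let $a(b)$ be the part of $b\in V$ of degree $m$. The map $a$ is equivariant and nonzero, so it is injective. As $\Gamma$ fixes constants, $m\ge1$.

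For $s\ge1$, take $L=2sm$. If $b_1,\dots,b_{2s}\in V$, then $b_1^\dagger b_2\cdots b_{2s-1}^\dagger b_{2s}\in\mathcal B$, and its truncation is

$$a(b_1)^*a(b_2)\cdots a(b_{2s-1})^*a(b_{2s}). \tag{12}$$

Divide each word of length $L$ into $2s$ consecutive pieces of length $m$. The product group $\Gamma^{2s}$ acts on such words, with the $j$th factor permuting the alphabet in the $j$th piece. Formula (12) defines a linear map on

$$\overline V\otimes V\otimes\cdots\otimes\overline V\otimes V$$

that is equivariant for $\Gamma^{2s}$. This outer tensor product of irreducible complex representations is irreducible. The map is therefore either zero or injective.

It is not zero. For a homogeneous polynomial $f$ and a word $w$ of length $\deg f$, the coefficient of $w^*w$ in $f^*f$ is $f_w^*f_w$. So $f\ne0$ implies $f^*f\ne0$. For $b\ne0$, the self-adjoint polynomial $h=a(b)^*a(b)$ thus has $h^{2^j}\ne0$ for every $j$, and hence $h^s\neq0$.

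It follows that $\beta(2sm)\ge d^{2s}$ for all $s$. This contradicts (11).

**Step 4.** By Step 3 and complete reducibility, $[\Gamma,\Gamma]$ acts trivially on $V_0$. It therefore fixes $T$. It also fixes $G$, so it fixes $X=GT^{-t}$ and $Y=XT$. ∎

### 3.3 Proofs of Theorems 3.1 and 3.2

We first note that *if $\Theta$ is balanced and $Q_1,\dots,Q_q$ are ordered means of $n$ matrices, then $\Theta(Q_1,\dots,Q_q)$ is an ordered mean.*

Properties (P4)–(P9) pass directly to the composition. For commuting inputs all $Q_j$ are equal, which gives (P1). Scaling the inputs multiplies every $Q_j$ by the same factor $(a_1\cdots a_n)^{1/n}$, so (P6) for $\Theta$ gives (P2). Averaging over cyclic shifts and using concavity gives

$$\Theta(Q_1,\dots,Q_q)\le\frac1q\sum_jQ_j\le\frac1n\sum_iA_i.$$

The other half of (P10) follows from (P8).

*Proof of Theorem 3.1.* In both (6) and (7), the three arguments of $\Phi$ are ordered means given by lossless formulas. A permutation of the inputs permutes these three arguments. Lemma 3.3(a) and the observation above now give (P1)–(P10) and losslessness.

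For real inputs, $M$ and $H$ are real and $\overline{D_+}=D_-$. Hence $D_+\#D_-$ equals its complex conjugate, and the value of (5) is real. ∎

*Proof of Theorem 3.2.* (a) Choose a chain $1=\Gamma_0\triangleleft\Gamma_1\triangleleft\cdots\triangleleft\Gamma_r=\Gamma$ with nontrivial cyclic quotients, and start from the inductive mean. Suppose that $Q$ is a $\Gamma_{j-1}$-invariant ordered mean given by a lossless formula. Let $c$ represent a generator of $\Gamma_j/\Gamma_{j-1}$, whose order is $q$, and set

$$Q'=\Phi_q(Q,cQ,\dots,c^{q-1}Q). \tag{13}$$

This is again an ordered mean given by a lossless formula. By normality, $\Gamma_{j-1}$ fixes each argument in (13). The element $c$ shifts the arguments cyclically. So $Q'$ is $\Gamma_j$-invariant, and $r$ steps prove (a).

(b) Let $\Pi$ be the group at which the derived series of $\Gamma$ stabilizes, so that $[\Pi,\Pi]=\Pi$. We claim that if all results of an operation are $\Pi$-invariant, then so are its operands.

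This is clear for (O1) and (O2), and it is Lemma 3.4 for (O3). For (O4), let $J=I\oplus(-I)$ correspond to the partition. By (4), the arithmetic mean of $X$ and $JXJ$ is $X_{11}\oplus X_{22}$, and their harmonic mean is $S_1\oplus S_2$. So (2) gives

$$X\#(JXJ)=(X_{11}\#S_1)\oplus(X_{22}\#S_2).$$

The right side is $\Pi$-invariant and $JXJ$ is constructible. By Lemma 3.4, $X$ is $\Pi$-invariant, which proves the claim.

Now go through the formula from the last operation to the first. The value is $\Pi$-invariant, and every other result is an operand of a later operation. By the claim, all operands are $\Pi$-invariant. In particular, $\Pi$ fixes every input $A_i$. Hence $\Pi=1$, and $\Gamma$ is solvable.

A geometric mean uses all its inputs, by (P2). Since $\mathfrak S_n$ is solvable exactly when $n\le4$, the last assertion follows. ∎

## 4 Comparison with iterative means

Formula (6) needs nine evaluations of (1), and formula (7) needs twelve, together with a fixed number of products and inverses. All these matrices are $p\times p$. For comparison, one step of the three-matrix iteration in [5] needs six evaluations of (1). One step of the MM algorithm [16] needs $n$ matrix logarithms and one evaluation of (1). The formulas thus cost about as much as a few steps of these methods. This is an operation count, and we have not studied rounding errors.

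We do not claim that $G_3$ or $G_4$ is the Karcher mean. However, the construction can be brought arbitrarily close to it without losing any of the ten properties.

**Corollary 4.1.** *For $n\le4$, the Karcher mean $\Lambda$ is the pointwise limit of a sequence of geometric means, each given by a lossless formula.*

*Proof.* Let $Q_m$ be the inductive mean of the list $A_1,\dots,A_n$ repeated $m$ times. It is an ordered mean, and Holbrook's theorem [8] states that $Q_m\to\Lambda$. Since $\Lambda$ is symmetric, $gQ_m\to\Lambda$ for every $g\in\mathfrak S_n$.

Apply the steps (13) for $\Gamma=\mathfrak S_n$, starting from $Q_m$. The result is a geometric mean. Each $\Phi_q$ is continuous and sends $(\Lambda,\dots,\Lambda)$ to $\Lambda$, so these means converge to $\Lambda$. ∎

## 5 Conclusion

This paper has given explicit geometric means of three and four positive definite matrices with all ten Ando–Li–Mathias properties. It has also shown that, among lossless formulas valid for all matrix sizes, the boundary between four and five matrices is caused by the non-solvability of the symmetric group.

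The obstruction does not cover formulas that discard blocks, eliminate in only one direction, use exponentials and logarithms, or change with $p$. A natural next question is whether every geometric mean of five or more matrices that is given by one power series for all sizes has Hankel ranks of superpolynomial growth. By Lemma 3.5, this would remove the assumption that nothing is discarded.
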